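\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\conv}{\mathop{\mbox{\Large$\ast$}}}
\newcommand{\ID}{\mathrm{ID}}

\title{A L\'evy--Khintchine formula for c.i.d.\ sequences\\ with linear updates and regular gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $(X_n)$ be a sequence of random vectors in $\mathbb{R}^d$. Suppose the predictive distribution of $X_{n+1}$ is a non-random law $\nu_n$ translated by $f_n=(1-c_n)f_{n-1}+c_nX_n$, where the gains $c_n\in(0,1)$ are constants. Berti, Dreassi, Leisen, Pratelli and Rigo showed that suitable stable laws $\nu_n$ make $(X_n)$ conditionally identically distributed (c.i.d.). We ask which laws do so in general. For arbitrary gains, every solution is the convolution of two parts. The first is an explicit series built from the limiting error law, which is subject only to a sharp integrability condition. The second is infinitely divisible and vanishes in the limit. If the gains are non-lacunary and aperiodic, for instance regularly varying with negative index, the second part is a superposition of stable laws whose exponents $\gamma$ satisfy $\sum_nc_n^\gamma=\infty$, and the representation is unique. Neither condition on the gains can be dropped. For the sample mean gains $c_n=1/(n+a)$, $a>0$, a law $\lambda$ is a possible error law if and only if $\int_{|y|>e}|y|\,e^{2\sqrt{\log|y|}}(\log|y|)^{-3/4}\lambda(dy)<\infty$. As a by-product, Urbanik's class $L_\infty$ is characterized by decomposability along the single sequence $c_n=(n+1)^{-1/2}$.
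\end{abstract}

\noindent{\em MSC:} 62F15, 60G25, 60E07, 60G09.

\noindent{\em Keywords:} Conditional identity in distribution, Decomposability, Exponential smoothing, Infinite divisibility, Predictive distribution, Stable law.

\section{Introduction}

Let $S=\mathbb{R}^d$ and let $X_1,X_2,\ldots$ be the coordinate maps on $S^\infty$. A forecaster who has to predict each observation from the previous ones can express her opinions through a {\em strategy}. This is a sequence $\sigma=(\sigma_n:n\ge0)$, where $\sigma_0$ is a probability measure on $S$ and $\sigma_n$ is a Markov kernel from $S^n$ to $S$. By the Ionescu-Tulcea theorem, there is exactly one law $P_\sigma$ on $S^\infty$ under which $X_1\sim\sigma_0$ and $X_{n+1}$ has conditional distribution $\sigma_n(x)$ given $(X_1,\ldots,X_n)=x$. No prior is involved.

\subsection{Motivations}

Berti, Dreassi, Leisen, Pratelli and Rigo \cite{BDLPR} look for strategies with two properties. The data should be {\em conditionally identically distributed} (c.i.d.) in the sense of \cite{BPR2004}, which amounts to $(\sigma_n)$ being a martingale under $P_\sigma$. And each predictive should follow from the previous one by a cheap recursion. The martingale posteriors of \cite{FHW} rest on the same two properties; see \cite{REVIEW} for a survey.

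In one of the two constructions of \cite{BDLPR}, $\sigma_n(x)$ is a symmetric stable law centered at a linearly updated average of the data. This raises three questions.

\begin{itemize}
\item Are stable laws just convenient, or are they forced by the c.i.d.\ condition?
\item Can a forecaster start from a location model of her choice, say with Laplace or Student errors, predict through the sample mean, and keep the data exactly c.i.d.?
\item If she can, what distribution is she assigning to the unknown location?
\end{itemize}

With exchangeability in place of the c.i.d.\ condition, only Gaussian laws are possible; see Example \ref{exch}. Recent work obtains more flexible parametric predictives by giving up the c.i.d.\ condition; see \cite{BC}, \cite{FY}, \cite{GLPR}. Here we keep that condition and find out what it allows.

\subsection{Linear strategies}

Throughout, $c_1,c_2,\ldots$ are fixed numbers in $(0,1)$, called the {\em gains}. Put
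\begin{gather*}
f_0=0\quad\text{and}\quad f_{n+1}(x,y)=(1-c_{n+1})\,f_n(x)+c_{n+1}\,y\qquad(x\in S^n,\ y\in S).
\end{gather*}
A strategy is {\em linear} if there are probability measures $\nu_0,\nu_1,\ldots$ on $S$ such that
\begin{gather}\label{lin}
\sigma_n(x)=\delta_{f_n(x)}*\nu_n\quad\text{for all }n\ge0\text{ and }x\in S^n.
\end{gather}
No moments, densities or symmetry are required of the $\nu_n$. Constant gains give exponential smoothing. The gains $c_n=1/(n+a)$, with $a>0$, give the shrunk sample mean $f_n(x)=\sum_{j\le n}x_j/(n+a)$.

Let $K_n$ be the set of sequences $k=(k_1,k_2,\ldots)$ of non-negative integers which have finitely many non-zero terms and satisfy $k_j=0$ for $j\le n$. We write $c^k=\prod_jc_j^{k_j}$.

\subsection{Our contribution}

If a linear strategy makes the data c.i.d., then $\sigma_n$ converges a.s.\ to a random translate of a non-random law $\lambda$, which we call the {\em error law}. We prove the following.

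\begin{itemize}
\item For arbitrary gains, a non-degenerate $\lambda$ can be the error law if and only if
\begin{gather}\label{adm}
\sum_{k\in K_0}\int\bigl(1\wedge|c^ky|^2\bigr)\,\lambda(dy)<\infty.
\end{gather}
Up to centering, $\nu_n$ is then the law of
\begin{gather}\label{series}
\sum_{k\in K_n}c^k\,\xi_k+\zeta_n,
\end{gather}
where all terms are independent, $\xi_k\sim\lambda$, and $\zeta_n$ is infinitely divisible and tends to $0$ in distribution (Theorem \ref{riesz}). The conditional law of the limiting location is obtained by deleting the term $k=0$ and adding $f_n$ (Theorem \ref{asym}).

\item Our main result (Theorem \ref{main}) identifies $\zeta_n$ when the gains satisfy two conditions, (R) and (A) of Section \ref{secstable}. Both hold for all regularly varying gains of negative index. Under them, $\zeta_n$ is a superposition of stable laws, and the exponent $\gamma\in(0,2]$ may occur exactly when $\sum_nc_n^\gamma=\infty$. This gives a one-to-one parametrization of all linear c.i.d.\ strategies with such gains. Condition (A) is necessary for the conclusion, and (R) cannot be omitted.

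\item For $c_n=1/(n+a)$, condition \eqref{adm} is equivalent to
\begin{gather}\label{opp}
\int_{|y|>e}|y|\,\frac{\exp\bigl(2\sqrt{\log|y|}\bigr)}{(\log|y|)^{3/4}}\,\lambda(dy)<\infty
\end{gather}
(Theorem \ref{mean}). Hence the second question above has a positive answer for every error law with a finite moment of order greater than one. A finite mean is not enough.
\end{itemize}

The closest earlier results come from the theory of decomposable laws. As we shall see, \eqref{lin} makes the data c.i.d.\ if and only if $\hat\nu_{n-1}(t)=\hat\nu_{n-1}(c_nt)\,\hat\nu_n(t)$ for all $n$. A single such equation defines Lo\`eve's $c$-decomposability \cite{LOEVE}, and finitely many are studied in \cite{RAJBA}. Urbanik \cite{URB} and Sato \cite{SATO80} require that the decomposition can be continued forever with {\em any} gains, and they obtain the superpositions of stable laws. Several other iterations lead to the same class \cite{MS}. Bunge \cite{BUNGE} and Maejima, Sato and Watanabe \cite{MSW99}, \cite{MSW00} allow all gains from a given semigroup. Their results cover constant gains, where the solutions are infinitely divisible and are built from semistable laws.

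The gains of a forecaster who learns form one sequence tending to $0$. To our knowledge, this case has not been classified before. It differs from the previous ones in two ways. The solutions need not be infinitely divisible, because of the series in \eqref{series}. And no scale factor recurs, so that the argument of Choquet and Deny \cite{CD} does not apply directly. Lemma \ref{key} overcomes this by extracting a scale invariance from the {\em ratios} of the gains.

That lemma was suggested by results of ergodic theory, in which the invariant measures of certain skew products are shown to be exponential along the fibres; see e.g.\ \cite{ANSS}. Likewise, the role of $\sum_nc_n^\gamma$ parallels that of the zeta function in the phase transition of Bost and Connes \cite{BOST}. No result from these two papers is used.

\section{Preliminaries}

\subsection{Further notation}

Let $\mathcal{P}$ be the set of Borel probability measures on $S$, and let $\hat\alpha$ be the characteristic function of $\alpha\in\mathcal{P}$. The image of a measure $\alpha$ under $y\mapsto by$ is written $T_b\alpha$. We put
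\begin{gather*}
S_0=S\setminus\{0\},\qquad U=\{y\in S:|y|=1\},\qquad\chi(y)=1\wedge|y|^2.
\end{gather*}
A {\em L\'evy measure} is a measure $\Lambda$ on $S_0$ with $\int\chi\,d\Lambda<\infty$. Given such a $\Lambda$ and a covariance matrix $V$, we denote by $\ID(V,\Lambda)$ the law with characteristic function $e^\psi$, where
\begin{gather*}
\psi(t)=-\tfrac12\langle t,Vt\rangle+\int\bigl(e^{i\langle t,y\rangle}-1-i\langle t,y\rangle1_{\{|y|\le1\}}\bigr)\,\Lambda(dy).
\end{gather*}
Every infinitely divisible law is a translate of $\ID(V,\Lambda)$ for exactly one pair $(V,\Lambda)$; see \cite[Th.\ 8.1]{SATO}.

For $n\le m$, let $K_{n,m}=\{k\in K_n:k_j=0\text{ for }j>m\}$. Let $e_j$ be the sequence with $1$ in position $j$ and $0$ elsewhere. For $1\le n\le m$, one has the disjoint unions
\begin{gather}\label{split}
K_{n-1}=K_n\cup(e_n+K_{n-1})\quad\text{and}\quad K_{n-1,m}=K_{n,m}\cup(e_n+K_{n-1,m}).
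\end{gather}
Moreover,
\begin{gather}\label{euler}
\sum_{k\in K_n}(c^k)^s=\prod_{j>n}(1-c_j^s)^{-1}\quad\text{for all }s>0.
\end{gather}
Finally, $p_n(z)=\prod_{j=1}^n(1-c_j^z)$ for complex $z$, with $p_0=1$.

\subsection{Convolution up to translations}\label{quot}

Write $\alpha\equiv\beta$ if $\alpha$ is a translate of $\beta$, and let $\mathcal{Q}$ be the quotient of $\mathcal{P}$ by this relation. Convergence in $\mathcal{Q}$ means weak convergence of suitable representatives. It is metrizable, as one sees by selecting the representative under which the arctangent of each coordinate has mean $0$. Convolution and the map $(b,\alpha)\mapsto T_b\alpha$, $b\ge0$, are continuous on $\mathcal{Q}$.

Say that $\alpha$ is a {\em factor} of $\beta$ if $\beta\equiv\alpha*\rho$ for some $\rho$. We use two classical facts.

\begin{itemize}
\item The factors of a given law form a compact subset of $\mathcal{Q}$; see \cite[Ch.\ III, Th.\ 2.2]{PAR}.
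\item If $\alpha*\rho\equiv\alpha$, then $\rho$ is degenerate, since $|\hat\rho|=1$ near the origin.
\end{itemize}

Thus ``being a factor'' is a closed partial order on the factors of a given law. A monotone sequence of such factors converges, because any two of its limit points are factors of each other.

Now take countably many laws $\alpha_j$ whose finite convolutions are all factors of one law. These finite convolutions have a least upper bound in $\mathcal{Q}$, denoted by $\conv_j\alpha_j$. It is the limit of the convolutions over any sequence of index sets increasing to the whole set, and the convolutions over the complementary sets tend to $\delta_0$. Its terms can be reordered and grouped at will.

\subsection{Conditional identity in distribution}

The sequence $(X_n)$ is c.i.d.\ if, for each $n\ge0$, the variables $X_{n+1},X_{n+2},\ldots$ have the same conditional law given $(X_1,\ldots,X_n)$. If this holds under $P_\sigma$, we call $\sigma$ a c.i.d.\ strategy. By \cite[Th.\ 3.1]{BPR2012}, $\sigma$ is c.i.d.\ if and only if
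\begin{gather}\label{mart}
\sigma_n(x)=\int\sigma_{n+1}(x,y)\,\sigma_n(x)(dy)\quad\text{for all }n\ge0\text{ and }P_\sigma\text{-almost all }x\in S^n.
\end{gather}

A sequence $(\nu_n:n\ge0)$ in $\mathcal{P}$ is a {\em chain} if
\begin{gather}\label{chain}
\nu_{n-1}\equiv T_{c_n}\nu_{n-1}*\nu_n\quad\text{for all }n\ge1.
\end{gather}
The chain is {\em exact} if \eqref{chain} holds with equality.

\begin{lem}\label{reduce}
The linear strategy \eqref{lin} is c.i.d.\ if and only if $(\nu_n)$ is an exact chain. Given a chain and any translate of $\nu_0$, there is one and only one way of translating $\nu_1,\nu_2,\ldots$ so as to obtain an exact chain.
\end{lem}

\begin{proof}
Since $f_{n+1}(x,y)=f_n(x)+c_{n+1}(y-f_n(x))$, the integral in \eqref{mart} equals $\delta_{f_n(x)}*T_{c_{n+1}}\nu_n*\nu_{n+1}$. This gives the first assertion. For the second, once $\nu_{n-1}$ has been fixed, exactly one translate of $\nu_n$ turns \eqref{chain} into an equality.
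\end{proof}

Hence, a linear c.i.d.\ strategy is the same as a chain in $\mathcal{Q}$ together with a location for $X_1$. In a chain, each term is a factor of the preceding one. Therefore $\nu_n\to\lambda$ in $\mathcal{Q}$ for some $\lambda$, which is a factor of every $\nu_n$. We call $\lambda$ the {\em error law} of the chain, and we say that the chain {\em vanishes} if $\lambda$ is degenerate.

\begin{ex}\textbf{(The form of $f_n$ is forced).}
Let $\sigma_n(x)=\delta_{g_n(x)}*\nu_n$, where $g_{n+1}(x,y)=v_n(x)+c_{n+1}y$ and $v_n$ is any measurable function. If $\sigma$ is c.i.d., then \eqref{mart} shows that $v_n-(1-c_{n+1})g_n$ is a.s.\ constant. By induction, so is $g_n-f_n$. Thus $\sigma$ agrees a.s.\ with a linear strategy.
\end{ex}

\begin{ex}\label{exch}\textbf{(Exchangeable data).}
Under a linear strategy, the innovations $Z_n=X_n-f_{n-1}$ are independent and $Z_n\sim\nu_{n-1}$. In particular, $X_1$ is independent of $X_2-c_1X_1$. If $(X_n)$ is exchangeable, it follows that
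\begin{gather*}
X_2=c_1Z_1+Z_2\quad\text{is independent of}\quad X_1-c_1X_2=(1-c_1^2)Z_1-c_1Z_2.
\end{gather*}
By the Darmois--Skitovich theorem, applied to one-dimensional projections, $\nu_0$ is Gaussian (possibly degenerate). By \eqref{chain}, so is every $\nu_n$.
\end{ex}

\section{Predictions with a given error law}

In this section the gains are arbitrary. Call $\lambda\in\mathcal{P}$ {\em admissible} if it is degenerate or satisfies \eqref{adm}. Since $\chi(c^ky)\ge(c^k)^2\chi(y)$, a non-degenerate admissible law exists only if $\sum_k(c^k)^2<\infty$, that is, only if $\sum_nc_n^2<\infty$. It follows that admissibility is not affected by translations.

\begin{thm}\label{riesz}
A law $\lambda$ is the error law of some chain if and only if it is admissible. In that case
\begin{gather*}
\pi_n(\lambda):=\conv_{k\in K_n}T_{c^k}\lambda
\end{gather*}
is well defined, and the chains with error law $\lambda$ are precisely the sequences
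\begin{gather}\label{dec}
\nu_n\equiv\pi_n(\lambda)*\omega_n,
\end{gather}
where $(\omega_n)$ is a vanishing chain. All the terms of a vanishing chain are infinitely divisible.
\end{thm}

\begin{proof}
All limits are in $\mathcal{Q}$ unless otherwise stated. Let $\xi_k,\xi_k'$, $k\in K_0$, be independent with law $\lambda$.

Suppose $\lambda$ is admissible. By the three series theorem, $\sum_k(c^k\xi_k-m_k)$ converges a.s., along a fixed enumeration of $K_0$, for suitable constants $m_k$. Hence $\pi_n(\lambda)$ is well defined. It is a chain by \eqref{split}, and it converges to $\lambda$ because $K_n\downarrow\{0\}$. The convolution of two chains is a chain. Thus \eqref{dec} always defines a chain with error law $\lambda$.

Conversely, let $(\nu_n)$ be a chain with error law $\lambda$. Iterating \eqref{chain} $r$ times gives
\begin{gather*}
\nu_{n-1}\equiv T_{c_n^r}\nu_{n-1}*\conv_{0\le l<r}T_{c_n^l}\nu_n.
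\end{gather*}
Letting $r\to\infty$, we get $\nu_{n-1}\equiv\conv_{l\ge0}T_{c_n^l}\nu_n$. By induction,
\begin{gather}\label{expand}
\nu_n\equiv\conv_{k\in K_{n,m}}T_{c^k}\nu_m\quad\text{for }n\le m.
\end{gather}
Since $\lambda$ is a factor of each $\nu_m$, every finite convolution of the laws $T_{c^k}\lambda$ is a factor of $\nu_0$. So $\pi_0(\lambda)$ exists. Consequently $\sum_kc^k(\xi_k-\xi_k')$ converges in distribution, hence a.s., and the three series theorem yields
\begin{gather*}
\sum_kE\,\chi\bigl(c^k(\xi_0-\xi_0')\bigr)<\infty.
\end{gather*}
If $\lambda$ is non-degenerate, this implies $\sum_k(c^k)^2<\infty$. By Fubini's theorem, it also implies $\sum_kE\,\chi(c^k(\xi_0-y))<\infty$ for some $y\in S$. The two facts together give \eqref{adm}.

Next, write $\nu_m\equiv\lambda*\rho_m$ and define $\omega_{n,m}=\conv_{k\in K_{n,m}}T_{c^k}\rho_m$. By \eqref{expand} and \eqref{split},
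\begin{gather*}
\nu_n\equiv\omega_{n,m}*\conv_{k\in K_{n,m}}T_{c^k}\lambda\qquad\text{and}\qquad\omega_{n-1,m}\equiv T_{c_n}\omega_{n-1,m}*\omega_{n,m}.
\end{gather*}
All the $\omega_{n,m}$ are factors of $\nu_0$. Hence, along a subsequence of $m$, one has $\omega_{n,m}\to\omega_n$ for every $n$. In the limit, $(\omega_n)$ is a chain and \eqref{dec} holds. Letting $n\to\infty$ in \eqref{dec} gives $\lambda\equiv\lambda*\lim_n\omega_n$, so that $(\omega_n)$ vanishes.

Finally, let $(\omega_n)$ be any vanishing chain, with representatives such that $\omega_m\to\delta_0$ weakly. Fix $n$. By \eqref{expand}, there are finite sets $F_m\subset K_{n,m}$ such that $\conv_{k\in F_m}T_{c^k}\omega_m\to\omega_n$ as $m\to\infty$. Since $c^k\le1$,
\begin{gather*}
\max_{k\in F_m}\,T_{c^k}\omega_m(|y|>\epsilon)\le\omega_m(|y|>\epsilon)\longrightarrow0\quad\text{for each }\epsilon>0.
\end{gather*}
Thus $\omega_n$ is the limit law of the centered row sums of a null array of independent random vectors. By Khintchine's theorem \cite[Th.\ 9.3]{SATO}, such a limit is infinitely divisible.
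\end{proof}

\begin{ex}\label{moments}\textbf{(Error laws with moments).}
Suppose $\sum_nc_n^s<\infty$ and $\int|y|^s\lambda(dy)<\infty$ for some $s\in(0,2]$. Then $\lambda$ is admissible, by \eqref{euler} and $\chi(y)\le|y|^s$.

If in addition $s>1$ and $\lambda$ has mean $0$, no centering is needed. By the von Bahr--Esseen inequality, $\sum_{k\in K_n}c^k\xi_k$ converges unconditionally in $L^s$. Its law $\nu_n$ has mean $0$ and
\begin{gather*}
\hat\nu_n(t)=\prod_{k\in K_n}\hat\lambda(c^kt).
\end{gather*}
By \eqref{split}, the chain $(\nu_n)$ is exact. The corresponding strategy is c.i.d.\ and has predictive mean $f_n$. Note that $\lambda$ may be skewed, multimodal or discrete.
\end{ex}

\section{Where stable laws come from}\label{secstable}

It remains to find the vanishing chains. A {\em L\'evy chain} is a sequence $\Lambda=(\Lambda_n:n\ge0)$ of L\'evy measures such that
\begin{gather}\label{lchain}
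\Lambda_{n-1}=T_{c_n}\Lambda_{n-1}+\Lambda_n\quad\text{for all }n\ge1.
\end{gather}
It {\em vanishes} if $\int\chi\,d\Lambda_n\to0$. By Theorem \ref{riesz} and uniqueness of the pair $(V,\Lambda)$, the vanishing chains are precisely the sequences
\begin{gather}\label{idform}
\omega_n\equiv\ID\bigl(p_n(2)V,\,\Lambda_n\bigr),
\end{gather}
where $p_n(2)V\to0$ and $(\Lambda_n)$ is a vanishing L\'evy chain.

For $\gamma\in(0,2)$ and $\theta\in U$, consider the $\gamma$-stable L\'evy measure
\begin{gather*}
L_{\gamma,\theta}(B)=\frac{\gamma(2-\gamma)}{2}\int_0^\infty1_B(r\theta)\,r^{-1-\gamma}\,dr.
\end{gather*}
It satisfies $\int\chi\,dL_{\gamma,\theta}=1$ and $T_bL_{\gamma,\theta}=b^\gamma L_{\gamma,\theta}$. Hence $p_n(\gamma)L_{\gamma,\theta}$ is a L\'evy chain, and it vanishes if and only if $\gamma$ belongs to
\begin{gather*}
\Delta=\Bigl\{\gamma\in(0,2):\sum_nc_n^\gamma=\infty\Bigr\}.
\end{gather*}
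We shall prove that these chains generate all vanishing L\'evy chains, under the following two conditions.

\begin{itemize}
\item[(R)] ({\em Non-lacunarity.}) Either $c_n$ does not tend to $0$, or there is an injective map $\phi$ of the positive integers into themselves such that
\begin{gather*}
0<\liminf_n\frac{c_{\phi(n)}}{c_n}\le\limsup_n\frac{c_{\phi(n)}}{c_n}<1.
\end{gather*}
\item[(A)] ({\em Aperiodicity.}) For all $\gamma\in\Delta$ and all real $\tau\ne0$,
\begin{gather*}
\sum_n\frac{c_n^\gamma\,\bigl(1-\cos(\tau\log c_n)\bigr)}{(1-c_n^\gamma)^2}=\infty.
\end{gather*}
\end{itemize}

Condition (R) holds at very different rates of decay. For gains asymptotic to $1/\log n$, to $n^{-\beta}$ or to $2^{-n}$, take $\phi(n)=n^2$, $2n$ or $n+1$, respectively. As to (A), note that
\begin{gather}\label{modulus}
\frac{|p_n(\gamma+i\tau)|^2}{p_n(\gamma)^2}=\prod_{j=1}^n\left(1+\frac{2c_j^\gamma\,\bigl(1-\cos(\tau\log c_j)\bigr)}{(1-c_j^\gamma)^2}\right).
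\end{gather}
So the series in (A) diverges if and only if this ratio tends to infinity.

A non-zero L\'evy chain $\Lambda$ is {\em minimal} if every L\'evy chain $\Lambda'$ with $\Lambda_n'\le\Lambda_n$ for all $n$ is a multiple of $\Lambda$. The next lemma is the core of the paper.

\begin{lem}\label{key}
Assume {\rm(R)}, and let $\Lambda$ be a minimal vanishing L\'evy chain. Then there are $b\in(0,1)$ and $\gamma\in(0,2)$ such that
\begin{gather}\label{semi}
T_b\Lambda_n=b^\gamma\Lambda_n\quad\text{for all }n\ge0.
\end{gather}
\end{lem}

\begin{proof}
It is enough to find $b\in(0,1)$ such that the L\'evy chain $T_b\Lambda=(T_b\Lambda_n)$ is a multiple of $\Lambda$. Indeed, write the multiplier as $b^\gamma$ and put $D=\{1\le|y|<1/b\}$. Then $\Lambda_0(b^{-l}D)=b^{l\gamma}\Lambda_0(D)$ for all integers $l$, and $0<\int\chi\,d\Lambda_0<\infty$ forces $0<\gamma<2$.

For each $\epsilon>0$, one has $T_{c_n^r}\Lambda_{n-1}(|y|>\epsilon)\to0$ as $r\to\infty$. Hence, iteration of \eqref{lchain} gives
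\begin{gather}\label{lexpand}
\Lambda_{n-1}=\sum_{l\ge0}T_{c_n^l}\Lambda_n\quad\text{and}\quad\Lambda_n=\sum_{k\in K_{n,m}}T_{c^k}\Lambda_m\quad(n\le m).
\end{gather}

Suppose first that $c_j\ge\epsilon>0$ for infinitely many $j$. Here we argue as in \cite{CD}. For each such $j$, some positive integer power of $c_j$ lies in $[\epsilon/2,1/2]$. Let $b$ be the limit of a subsequence of these powers. By \eqref{lexpand}, $T_{c_j^r}\Lambda_n\le\Lambda_n$ whenever $j>n$ and $r\ge1$. Therefore $T_b\Lambda_n\le\Lambda_n$ for all $n$, and minimality applies.

From now on, let $\phi$ be as in (R). Put $h_j=c_{\phi(j)}/c_j$ and fix a compact interval $J\subset(0,\infty)$ containing all the $h_j$.

\vspace{0.2cm}

\textbf{Step 1: A measure on sequences.} Let $\Omega=S_0\times\{0,1,2,\ldots\}^\infty$, with points $(y,k)$. Here $k$ may have infinitely many non-zero terms. There is a measure $M$ on $\Omega$ such that
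\begin{gather*}
M\bigl(y\in B,\ k_1=l_1,\ldots,k_m=l_m\bigr)=T_{c_1^{l_1}\cdots c_m^{l_m}}\Lambda_m(B).
\end{gather*}
In fact, these prescriptions are consistent by \eqref{lexpand}, and Kolmogorov's extension theorem applies over each annulus of $S_0$, where the mass is finite. Define
\begin{gather*}
\Omega_n=\{k_1=\ldots=k_n=0\}\quad\text{and}\quad z_j=1_{\{k_j\ge1\}},
\end{gather*}
with $\Omega_0=\Omega$. The restriction of $M$ to $\Omega_n$ has $y$-marginal $\Lambda_n$. Moreover,
\begin{gather}\label{insert}
\int z_j\,F(y,k)\,dM=\int F(c_jy,\,k+e_j)\,dM
\end{gather}
for all $j$ and all measurable $F\ge0$. To check this, take $F=g(y)1_{\{k_1=l_1,\ldots,k_m=l_m\}}$ with $m\ge j$. Both sides are $0$ if $l_j=0$, and both equal $\int g(c_1^{l_1}\cdots c_m^{l_m}y)\,\Lambda_m(dy)$ otherwise.

Since $\Lambda$ vanishes,
\begin{gather*}
M(|y|>\epsilon,\ k=l)=\lim_mT_{c^l}\Lambda_m(|y|>\epsilon)=0\quad\text{for all }l\in K_0\text{ and }\epsilon>0.
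\end{gather*}
As $K_0$ is countable, it follows that $\sum_jz_j=\infty$ $M$-a.e.

\vspace{0.2cm}

\textbf{Step 2: Weights.} The plan is to pick an index $j$ with $k_j\ge1$ at random and to move one unit from $j$ to $\phi(j)$. For $m\ge1$, define
\begin{gather*}
w_{m,j}=\sum_{r\ge0}2^{-r-1}\,1_{\phi^r(\{1,\ldots,m\})}(j)\quad\text{and}\quad W_m(k)=1+\sum_jw_{m,j}\,z_j,
\end{gather*}
where $\phi^r$ is the $r$-th iterate of $\phi$. Then $0\le w_{m,j}\le1$, $\sum_jw_{m,j}=m$, and
\begin{gather}\label{weights}
w_{m,j}\le2\,w_{m,\phi(j)},\qquad W_m(k)\le W_m(k+e_j)\le2\,W_m(k).
\end{gather}
Also, $w_{m,j}\ge1/2$ for $j\le m$. By Step 1, $W_m\to\infty$ $M$-a.e., and dominated convergence gives
\begin{gather}\label{small}
\lim_m\int_{\{|y|>\epsilon\}}\frac{dM}{W_m}=0\quad\text{for each }\epsilon>0.
\end{gather}
Consider the following measure on $J$:
\begin{gather*}
R_m(k)=\frac{1}{W_m(k)}\sum_jw_{m,j}\,z_j\,\delta_{h_j}.
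\end{gather*}
Its mass is $1-1/W_m(k)$. For each $n$, the signed measure $R_m(k+e_n)-R_m(k)$ has total variation at most $2/W_m(k)$.

\vspace{0.2cm}

\textbf{Step 3: Passing to the limit.} Define measures on $S_0\times J$ by
\begin{gather*}
\Theta_{n,m}(G)=\int_{\Omega_n}\int_JG(y,h)\,R_m(k)(dh)\,dM.
\end{gather*}
The first marginal of $\Theta_{n,m}$ is at most $\Lambda_n$, and it converges vaguely to $\Lambda_n$ by \eqref{small}. Take a subsequence of $m$ along which $\Theta_{n,m}\to\Theta_n$ vaguely for every $n$. Since $J$ is compact, the first marginal of $\Theta_n$ is $\Lambda_n$.

Let $G$ be continuous with compact support. Since $1_{\Omega_{n-1}}-1_{\Omega_n}=z_n1_{\Omega_{n-1}}$, formula \eqref{insert} yields
\begin{gather*}
\Theta_{n-1,m}(G)-\Theta_{n,m}(G)=\int_{\Omega_{n-1}}\int_JG(c_ny,h)\,R_m(k+e_n)(dh)\,dM.
\end{gather*}
By Step 2, replacing $R_m(k+e_n)$ with $R_m(k)$ changes the right-hand side by $o(1)$. Hence
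\begin{gather*}
\Theta_{n-1}(G)-\Theta_n(G)=\int G(c_ny,h)\,\Theta_{n-1}(dy,dh).
\end{gather*}
This means that, for each Borel $A\subset J$, the measures $\Theta_n(\cdot\times A)$ form a L\'evy chain dominated by $\Lambda$. By minimality, that chain is $\kappa(A)\Lambda$ for some number $\kappa(A)$. Thus $\kappa$ is a probability measure on $J$ and
\begin{gather*}
\Theta_n=\Lambda_n\times\kappa\quad\text{for all }n.
\end{gather*}
If $\limsup_jh_j<h^*<1$, only finitely many $h_j$ exceed $h^*$, so that $\kappa(h>h^*)=0$ by \eqref{small}. Hence the support of $\kappa$ lies in $(0,1)$.

\vspace{0.2cm}

\textbf{Step 4: Domination.} Fix $n$ and a continuous $g\ge0$ with compact support in $S_0$. Suppose $j>n$ and $\phi(j)>n$. Using \eqref{insert}, then \eqref{weights}, and then \eqref{insert} again,
\begin{align*}
\int_{\Omega_n}\frac{z_j\,g(h_jy)}{W_m(k)}\,dM&=\int_{\Omega_n}\frac{g(c_{\phi(j)}y)}{W_m(k+e_j)}\,dM\\
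&\le2\int_{\Omega_n}\frac{g(c_{\phi(j)}y)}{W_m(k+e_{\phi(j)})}\,dM=2\int_{\Omega_n}\frac{z_{\phi(j)}\,g(y)}{W_m(k)}\,dM.
\end{align*}
Multiply by $w_{m,j}\le2w_{m,\phi(j)}$ and sum over these $j$. Since $\phi$ is injective, the sum is at most $4\int g\,d\Lambda_n$. At most $2n$ indices $j$ have been left out, and each contributes $o(1)$ by \eqref{small}. Therefore, the function $G(y,h)=g(hy)$ satisfies $\Theta_{n,m}(G)\le4\int g\,d\Lambda_n+o(1)$. By Step 3,
\begin{gather*}
\int_JT_h\Lambda_n\,\kappa(dh)\le4\,\Lambda_n\quad\text{for all }n.
\end{gather*}

Let $b$ be in the support of $\kappa$ and let $A$ be a neighborhood of $b$ in $J$. The L\'evy chain $\kappa(A)^{-1}\int_AT_h\Lambda\,\kappa(dh)$ is dominated by a multiple of $\Lambda$, so it is a multiple of $\Lambda$. As $A$ shrinks to $\{b\}$, this chain converges vaguely, term by term, to $T_b\Lambda$. Hence $T_b\Lambda$ is a multiple of $\Lambda$.
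\end{proof}

\begin{thm}\label{levy}
Assume {\rm(R)}. Every non-zero vanishing L\'evy chain is a mixture of L\'evy chains each of which satisfies \eqref{semi} for some $b\in(0,1)$ and $\gamma\in\Delta$. If {\rm(A)} holds as well, the vanishing L\'evy chains are precisely the sequences
\begin{gather}\label{mix}
\Lambda_n=\int p_n(\gamma)\,L_{\gamma,\theta}\;\Gamma(d\gamma,d\theta),
\end{gather}
where $\Gamma$ is a finite measure on $\Delta\times U$.
\end{thm}

\begin{proof}
Let $\mathcal{C}$ be the set of L\'evy chains with $\int\chi\,d\Lambda_0\le1$, equipped with vague convergence of each term. Since $\Lambda_n\le\Lambda_0$, the set $\mathcal{C}$ is convex, compact and metrizable. By Choquet's theorem \cite[Sect.\ 3]{PHELPS}, each $\Lambda\in\mathcal{C}$ can be written as
\begin{gather}\label{choq}
\Lambda_n=\int\Lambda_n'\,\Pi(d\Lambda')\quad\text{for all }n,
\end{gather}
where $\Pi$ is a probability measure on the extreme points of $\mathcal{C}$. The functional $\int\chi\,d\Lambda_0$ is additive and is strictly positive on non-zero chains. Hence the non-zero extreme points are minimal. If $\Lambda$ vanishes, so does $\Pi$-almost every $\Lambda'$, because $\int\chi\,d\Lambda_n'$ decreases in $n$.

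Accordingly, let $\Lambda$ be minimal and vanishing. Take $b$ and $\gamma$ from Lemma \ref{key} and put $D=\{1\le|y|<1/b\}$. For Borel $B\subset U$ and real $\tau$ with $b^{i\tau}=1$, define
\begin{gather*}
a_n(\tau,B)=\int_D1_B(y/|y|)\,|y|^{\gamma+i\tau}\,\Lambda_n(dy).
\end{gather*}
By \eqref{semi}, the measure $|y|^{\gamma+i\tau}\Lambda_n(dy)$ is invariant under $T_b$. So the integral does not change if $D$ is replaced by $rD$ with $r>0$. Thus \eqref{lchain} gives $a_n=(1-c_n^{\gamma+i\tau})\,a_{n-1}$, that is,
\begin{gather*}
a_n(\tau,B)=p_n(\gamma+i\tau)\,a_0(\tau,B).
\end{gather*}
Since $a_0(0,U)>0$ and $a_n(0,U)\to0$, we get $p_n(\gamma)\to0$. Hence $\gamma\in\Delta$, and the first assertion is proved.

Now assume (A). From $|a_n(\tau,B)|\le a_n(0,B)$ and \eqref{modulus},
\begin{gather*}
|a_0(\tau,B)|\le\frac{p_n(\gamma)}{|p_n(\gamma+i\tau)|}\,a_0(0,B)\longrightarrow0\quad\text{if }\tau\ne0.
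\end{gather*}
The image of $1_B(y/|y|)\,|y|^\gamma\Lambda_0(dy)$ under $y\mapsto\log|y|$ is therefore a periodic measure whose non-constant Fourier coefficients are all $0$. So it is a multiple of Lebesgue measure. As $B$ is arbitrary,
\begin{gather*}
\Lambda_0=\int L_{\gamma,\theta}\,\eta(d\theta)\quad\text{and}\quad\Lambda_n=p_n(\gamma)\,\Lambda_0
\end{gather*}
for a finite measure $\eta$ on $U$. Both $\gamma$ and $\eta$ depend measurably on $\Lambda$, since
\begin{gather*}
2^{-\gamma}=\frac{\Lambda_0(|y|>2)}{\Lambda_0(|y|>1)}\quad\text{and}\quad\eta(B)=\int1_B(y/|y|)\,\chi(y)\,\Lambda_0(dy).
\end{gather*}
Substituting into \eqref{choq}, we obtain \eqref{mix} for every vanishing L\'evy chain. Conversely, \eqref{mix} defines a L\'evy chain, which vanishes by dominated convergence.
\end{proof}

We can now state the main result.

\begin{thm}\label{main}
Assume {\rm(R)} and {\rm(A)}. If the linear strategy \eqref{lin} is c.i.d., then
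\begin{gather}\label{LK}
\nu_n\equiv\Bigl(\,\conv_{k\in K_n}T_{c^k}\lambda\Bigr)*\ID\Bigl(p_n(2)\,V,\ \int p_n(\gamma)\,L_{\gamma,\theta}\;\Gamma(d\gamma,d\theta)\Bigr)\quad\text{for all }n\ge0,
\end{gather}
where
\begin{itemize}
\item $\lambda$ is admissible (hence degenerate if $\sum_nc_n^2=\infty$);
\item $V$ is a covariance matrix, and $V=0$ if $\sum_nc_n^2<\infty$;
\item $\Gamma$ is a finite measure on $\Delta\times U$.
\end{itemize}
The strategy determines $V$ and $\Gamma$, and it determines $\lambda$ up to translations. Conversely, for each such triple and each choice of the location of $\nu_0$, there is exactly one linear c.i.d.\ strategy satisfying \eqref{LK}.
\end{thm}

\begin{proof}
Apart from uniqueness of the triple, everything follows from Lemma \ref{reduce}, Theorem \ref{riesz}, formula \eqref{idform} and Theorem \ref{levy}.

As to uniqueness, $\lambda$ is the limit of $\nu_n$ in $\mathcal{Q}$. Suppose $(V,\Gamma)$ and $(V',\Gamma')$ both satisfy \eqref{LK}, and let $\psi$ and $\psi'$ be the exponents of the two infinitely divisible factors for $n=0$. The characteristic function of $\pi_0(\lambda)$ has no zeros near the origin. Hence, for some $m\in S$,
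\begin{gather}\label{germ}
\psi(t)-\psi'(t)=i\langle m,t\rangle\quad\text{for all small }t.
\end{gather}
Let $\psi_{\gamma,\theta}$ be the exponent of $\ID(0,L_{\gamma,\theta})$. Then $|\psi_{\gamma,\theta}(t)|\le2+|t|^2$, and a change of variable gives
\begin{gather*}
\psi_{\gamma,\theta}(st)=s^\gamma\Bigl(\psi_{\gamma,\theta}(t)+i\,\frac{\gamma(2-\gamma)}{2}\,\langle t,\theta\rangle\int_s^1r^{-\gamma}dr\Bigr)\quad\text{for }s>0.
\end{gather*}
For fixed $t$, the right-hand side is holomorphic on $\{\mathrm{Re}\,s>0\}$ and locally bounded, uniformly in $(\gamma,\theta)$. So $\psi(st)$ and $\psi'(st)$ are real analytic in $s>0$, and \eqref{germ} extends to all $t$. It follows that $V=V'$ and that $\Gamma$ and $\Gamma'$ give the same L\'evy measure $\Lambda_0$. Finally,
\begin{gather*}
\Lambda_0\bigl(|y|>e^s,\ y/|y|\in B\bigr)=\int e^{-\gamma s}\,(1-\gamma/2)\,\Gamma(d\gamma\times B),
\end{gather*}
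so that $\Gamma=\Gamma'$ by uniqueness of Laplace transforms.
\end{proof}

\begin{ex}\textbf{(The stable strategies of \cite{BDLPR}).}
Let $d=1$, $\gamma\in(0,2]$ and $0=u_0<u_1<\ldots<u$. The strategy of \cite[Sect.\ 4]{BDLPR} is linear, with
\begin{gather*}
c_n^\gamma=\frac{u_n-u_{n-1}}{u-u_{n-1}}\quad\text{and}\quad\hat\nu_n(t)=\exp\bigl(-(u-u_n)|t|^\gamma/2\bigr).
\end{gather*}
Here $u-u_n=u\,p_n(\gamma)$. If $\sup_nu_n=u$, then $\sum_nc_n^\gamma=\infty$ and only the second factor of \eqref{LK} is present. If $\sup_nu_n<u$, then $\lambda$ is stable and \eqref{euler} shows that only the first factor is present. Thus, the two asymptotic regimes found in \cite{BDLPR} correspond to the two factors. Stability of $\lambda$, in the latter regime, is one choice among many.
\end{ex}

The next two examples show that both assumptions of Theorem \ref{main} are needed.

\begin{ex}\label{needA}\textbf{(Condition (A) is necessary).}
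Suppose (A) fails at $(\gamma,\tau)$. By \eqref{modulus}, $C=\sup_n|p_n(\gamma+i\tau)|/p_n(\gamma)$ is finite. Fix $\theta\in U$ and define
\begin{gather*}
\Lambda_n(dy)=\Bigl\{C\,p_n(\gamma)+\mathrm{Re}\bigl[p_n(\gamma+i\tau)\,|y|^{-i\tau}\bigr]\Bigr\}\,L_{\gamma,\theta}(dy).
\end{gather*}
These measures are non-negative. Since $T_b$ multiplies $|y|^{-i\tau}L_{\gamma,\theta}(dy)$ by $b^{\gamma+i\tau}$, they form a L\'evy chain, which vanishes because $\gamma\in\Delta$. If $\Lambda_0$ were a mixture of stable L\'evy measures, $s\mapsto C+\cos(\tau s)$ would be a mixture of real exponentials, hence convex. So the vanishing chain $\ID(0,\Lambda_n)$ does not have the form \eqref{LK}.
\end{ex}

\begin{ex}\label{needR}\textbf{(Lacunary gains).}
Let $d=1$. Arrange the gains in blocks, the $m$-th block consisting of $N_m\ge2$ copies of $b_m=N_m^{-m}$. Then $\sum_nc_n^\gamma<\infty$ for all $\gamma>0$. Thus $\Delta=\emptyset$, condition (A) is void, and a vanishing chain of the form \eqref{LK} has only degenerate terms. We choose the $N_m$ so that a non-zero vanishing L\'evy chain exists nevertheless.

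Consider the commuting operators
\begin{gather*}
H_m=\frac{1}{N_m}\,T_{1/b_m}\Bigl(\sum_{l\ge0}T_{b_m^l}\Bigr)^{N_m}=\frac{1}{N_m}\sum_{l\ge0}\binom{N_m+l-1}{l}\,T_{b_m^{l-1}}.
\end{gather*}
The term $l=1$ in the last sum is the identity. Hence the measures $\eta_0=\delta_1$ and $\eta_m=H_m\eta_{m-1}$ increase with $m$. Each has finite moments of all positive orders. For the term $l=0$, use $\chi(y)\le|y|^{1/(2m)}$. For $l\ge2$, use $\chi(y)\le y^2$ and $\binom{N_m+l-1}{l}\le N_m^l$. This gives
\begin{gather*}
\int\chi\,d(\eta_m-\eta_{m-1})\le\frac{1}{\sqrt{N_m}}\int|y|^{1/(2m)}\,d\eta_{m-1}+\frac{1}{N_m-1}\int y^2\,d\eta_{m-1}.
\end{gather*}
Recursively, take $N_m$ so large that the right-hand side is at most $2^{-m}$.

Let $\varepsilon_m=(N_1\cdots N_m)^{-1}\delta_{1/(b_1\cdots b_m)}$, with $\varepsilon_0=\delta_1$. For $n=N_1+\ldots+N_m$, define $\Lambda_n$ as the increasing limit of $H_{m+1}\cdots H_r\,\varepsilon_m$ as $r\to\infty$. Inside each block, define $\Lambda_{n-1}=\sum_{l\ge0}T_{c_n^l}\Lambda_n$. The two definitions are consistent, since $(\sum_lT_{b_m^l})^{N_m}\varepsilon_m=H_m\varepsilon_{m-1}$. As $\Lambda_0=\lim_r\eta_r$ is a non-zero L\'evy measure, $(\Lambda_n)$ is a non-zero L\'evy chain. Finally, $\varepsilon_m\le\eta_m$, and $H_{m+1}\cdots H_r$ minus the identity is a positive operator. Therefore
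\begin{gather*}
\int\chi\,d\Lambda_{N_1+\ldots+N_m}\le\int\chi\,d\varepsilon_m+\sum_{r>m}2^{-r}\le2^{1-m}\longrightarrow0.
\end{gather*}
\end{ex}

We end the section with an application to decomposability. Let $L_{-1}=\mathcal{P}$. Let $L_m$ be the set of laws $\nu$ such that, for {\em every} $c\in(0,1)$, one has $\nu=T_c\nu*\rho$ for some $\rho\in L_{m-1}$. Urbanik's class is $L_\infty=\bigcap_mL_m$. By \cite{URB} and \cite{SATO80}, it consists of the translates of the laws $\ID(V,\int L_{\gamma,\theta}\,d\Gamma)$, with $\Gamma$ a finite measure on $(0,2)\times U$. It turns out that one sequence of decompositions can be enough.

\begin{cor}\label{urb}
Assume {\rm(R)}. The set of the initial terms $\nu_0$ of all chains is $L_\infty$ if and only if {\rm(A)} holds and $\sum_nc_n^2=\infty$.
\end{cor}

\begin{proof}
If both conditions hold, then $\Delta=(0,2)$ and admissible laws are degenerate, so it suffices to apply Theorem \ref{main}. If (A) fails, use Example \ref{needA}. If $\sum_nc_n^2<\infty$, the law $\lambda=(\delta_\theta+\delta_{-\theta})/2$, with $\theta\in U$, is admissible. The characteristic function of $\pi_0(\lambda)$ has a zero, so $\pi_0(\lambda)$ is not infinitely divisible.
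\end{proof}

\section{Predictions via the sample mean}

We first check the assumptions for the usual decreasing gains.

\begin{cor}\label{rv}
Suppose the gains are regularly varying with index $-\beta<0$, that is, $c_{\lfloor sn\rfloor}/c_n\to s^{-\beta}$ for all $s>0$. Then {\rm(R)} and {\rm(A)} hold, and Theorem \ref{main} describes all linear c.i.d.\ strategies.
\end{cor}

\begin{proof}
For (R), take $\phi(n)=2n$. If (A) fails at $(\gamma,\tau)$, then $\sum_nc_n^\gamma|1-c_n^{i\tau}|^2<\infty$. Choose $s>1$ with $s^{-i\beta\tau}\ne1$ and put $n'=\lfloor sn\rfloor$. The map $n\mapsto n'$ is injective and $c_n/c_{n'}$ is bounded. Hence $\sum_nc_n^\gamma|c_n^{i\tau}-c_{n'}^{i\tau}|^2<\infty$. But $|c_n^{i\tau}-c_{n'}^{i\tau}|\to|1-s^{-i\beta\tau}|>0$. So $\sum_nc_n^\gamma<\infty$, which contradicts $\gamma\in\Delta$.
\end{proof}

For $c_n=(n+1)^{-\beta}$, there is a transition at $\beta=1/2$. If $\beta\le1/2$, the error law is degenerate and the possible laws of $X_1$ are exactly those in $L_\infty$. If $\beta>1/2$, every law with a finite moment of order greater than $1/\beta$ is an error law, and the available stable exponents are those in $(0,1/\beta]$. For the sample mean, the error laws can be described exactly.

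\begin{thm}\label{mean}
Let $c_n=1/(n+a)$ with $a>0$. The linear c.i.d.\ strategies are those of Theorem \ref{main} with $V=0$, with $\Gamma$ any finite measure on $(0,1]\times U$, and with $\lambda$ any law satisfying \eqref{opp}. If $X_1$ is integrable, then $\Gamma=0$, so that the strategy is determined by its error law and by the mean of $X_1$.
\end{thm}

\begin{proof}
Corollary \ref{rv} applies, $\Delta=(0,1]$ and $\sum_nc_n^2<\infty$. To compare \eqref{adm} with \eqref{opp}, let
\begin{gather*}
N_a(r)=\mathrm{card}\{k\in K_0:c^k\ge1/r\}.
\end{gather*}
Put $\ell(r)=\exp(2\sqrt{\log r})(\log r)^{-3/4}$ for $r\ge e$ and $\ell(r)=\ell(e)$ for $0<r<e$. The function $\ell$ is non-decreasing and slowly varying.

If $a=1$, then $1/c^k=\prod_j(j+1)^{k_j}$. So $N_1(r)$ is the total number of unordered factorizations of the positive integers up to $r$ into factors greater than $1$. By a theorem of Oppenheim \cite{OPP}, also proved in \cite{ST},
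\begin{gather*}
N_1(r)\sim\frac{r\,\ell(r)}{2\sqrt\pi}\quad\text{as }r\to\infty.
\end{gather*}
For general $a$, the count $N_a(r)$ is non-increasing in $a$, and \eqref{split} gives
\begin{gather*}
N_{a+1}(r)=N_a(r)-N_a\Bigl(\frac{r}{1+a}\Bigr)\quad\text{and}\quad N_a(r)=\sum_{l\ge0}N_{a+1}\Bigl(\frac{r}{(1+a)^l}\Bigr).
\end{gather*}
By the first relation, $N_a\sim N_1/a$ for integer $a$. By monotonicity, $N_a(r)\asymp r\ell(r)$ for all $a\ge1$, where $\asymp$ means that the ratio stays between two positive constants for large $r$. If $a<1$, then $N_a\ge N_1$, while the second relation and the monotonicity of $\ell$ give $N_a(r)=O(r\ell(r))$. So $N_a(r)\asymp r\ell(r)$ for all $a>0$. By Karamata's theorem,
\begin{gather*}
\sum_{k\in K_0}\chi(c^ky)=2\int_1^\infty N_a(s|y|)\,s^{-3}\,ds\asymp|y|\,\ell(|y|).
\end{gather*}
The left-hand side is bounded on bounded sets. Hence $\lambda$ is admissible if and only if \eqref{opp} holds.

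If $\nu_0$ has a finite first moment, so has its factor $\ID(0,\Lambda_0)$, where $\Lambda_0=\int L_{\gamma,\theta}\,d\Gamma$. This amounts to $\int_{|y|>1}|y|\,d\Lambda_0<\infty$; see \cite[Th.\ 25.3]{SATO}. Since $\int_{|y|>1}|y|\,dL_{\gamma,\theta}=\infty$ for $\gamma\le1$, we conclude that $\Gamma=0$.
\end{proof}

For instance, a Cauchy law is not an error law for the sample mean. It can still serve as a predictive distribution, through the second factor of \eqref{LK}, but then its scale must decay as $p_n(1)=a/(n+a)$.

\section{Asymptotics}

We return to arbitrary gains and answer the third question of the Introduction.

\begin{thm}\label{asym}
Let $\sigma$ be a linear c.i.d.\ strategy. Fix a representative $\lambda$ of its error law and a decomposition \eqref{dec}. There is a random vector $Y$ such that
\begin{gather*}
\sigma_n\longrightarrow\delta_Y*\lambda\quad\text{weakly, }P_\sigma\text{-a.s.}
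\end{gather*}
If $\lambda$ has a Lebesgue density, the convergence holds in total variation. For each $n\ge0$, the conditional law of $Y$ given $(X_1,\ldots,X_n)=x$ is $\delta_{f_n(x)}*\rho_n$, where $\rho_n$ is determined by
\begin{gather*}
\rho_n\equiv\omega_n*\conv_{k\in K_n\setminus\{0\}}T_{c^k}\lambda\qquad\text{and}\qquad\rho_n*\lambda=\nu_n.
\end{gather*}
\end{thm}

\begin{proof}
Take $m_l\in S$ such that $\delta_{-m_l}*\nu_l\to\lambda$ weakly, and put $Y_l=f_l+m_l$. The innovations $Z_j=X_j-f_{j-1}$ are independent, $Z_j\sim\nu_{j-1}$, and $f_l=\sum_{j\le l}c_jZ_j$. Since the chain is exact,
\begin{gather}\label{tele}
\nu_n=\mathrm{Law}(Y_l-f_n)*\bigl(\delta_{-m_l}*\nu_l\bigr)\quad\text{for }l>n.
\end{gather}
With $n=0$, this shows that the characteristic function of $Y_l$ converges to $\hat\nu_0/\hat\lambda\ne0$ on a ball around the origin. On that ball, the characteristic function of $Y_{l'}-Y_l$ tends to $1$ as $l'>l\to\infty$. Hence $Y_l$ converges in probability to some $Y$. Having independent increments, it converges a.s. The weak convergence of $\sigma_l=\delta_{Y_l}*(\delta_{-m_l}*\nu_l)$ follows.

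The vector $Y-f_n$ is independent of $(X_1,\ldots,X_n)$. Call $\rho_n$ its law. By \eqref{tele}, $\nu_n=\rho_n*\lambda$. Moreover,
\begin{gather*}
\rho_n\equiv\conv_{j>n}T_{c_j}\nu_{j-1}\equiv\Bigl(\conv_{j>n}T_{c_j}\omega_{j-1}\Bigr)*\Bigl(\conv_{j>n}T_{c_j}\pi_{j-1}(\lambda)\Bigr).
\end{gather*}
The first factor is $\omega_n$, because $(\omega_n)$ is a vanishing chain. The second is $\conv_{k\in K_n\setminus\{0\}}T_{c^k}\lambda$, because the sets $e_j+K_{j-1}$, $j>n$, form a partition of $K_n\setminus\{0\}$.

Finally, $\delta_{-m_n}*\rho_n$ is the law of $Y-Y_n$ and tends to $\delta_0$. So $\delta_{f_n}*\rho_n\to\delta_Y$ weakly a.s. Since $\sigma_n=(\delta_{f_n}*\rho_n)*\lambda$ and translations are continuous in $L^1$, the convergence of $\sigma_n$ is in total variation whenever $\lambda$ has a density.
\end{proof}

The law $\delta_{f_n(x)}*\rho_n$ is the martingale posterior of the location, in the sense of \cite{FHW}. It need not come from Bayes' formula, since in general the data are not conditionally i.i.d.\ given $Y$.

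\begin{ex}\textbf{(Example \ref{moments} continued).}
Let $c_n=1/(n+a)$ and let $\lambda$ have mean $0$ and covariance matrix $\Sigma$. For the strategy of Example \ref{moments}, $\rho_n$ is the law of $\sum_{k\in K_n\setminus\{0\}}c^k\xi_k$. By \eqref{euler}, the squared coefficients add up to $1/(n+a)$. Hence, given $(X_1,\ldots,X_n)=x$, the location $Y$ has
\begin{gather*}
\text{mean}\quad\frac{x_1+\ldots+x_n}{n+a}\qquad\text{and covariance matrix}\quad\frac{\Sigma}{n+a}.
\end{gather*}
These are the formulas of the conjugate normal model, and here they are exact for every such $\lambda$. The largest coefficient is $1/(n+1+a)$. So, by Lindeberg's theorem, the conditional law of $\sqrt n\,(Y-f_n)$ converges to $\mathcal{N}(0,\Sigma)$.
\end{ex}

\section{Some directions for further work}

The following questions are left open.

\begin{itemize}
\item Without (R), Theorem \ref{riesz} still holds, but we have no explicit description of the vanishing chains. By Example \ref{needR}, they need not be built from semistable laws. We do not know a condition on the gains which is both necessary and sufficient for \eqref{LK}.

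\item Matrix gains would cover Kalman-type updates. One expects operator stable laws to appear. However, the proof of Lemma \ref{key} uses the fact that the gains commute.

\item If the gains depend on the data, or if the forecaster also learns a scale, the innovations are no longer independent. A different method seems to be needed in that case.
\end{itemize}

\end{document}
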